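# Minimax Regret for Lifelong Linear Bandits without Task Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a learner that plays $N$ linear bandit tasks in sequence, each for $\tau$ rounds. The task parameters lie in an unknown $m$-dimensional subspace of $\mathbb R^d$ and are otherwise arbitrary. For ellipsoidal action sets, the known lower bound on the regret is $\Omega(Nm\sqrt\tau+d\sqrt{mN\tau})$, while the guarantees developed for arbitrary task sequences contain a term of order $(N\tau)^{2/3}$.

We close this gap up to logarithmic factors with a polynomial-time algorithm. It needs no diversity among the tasks, no lower bound on their norms, and no relation between $\tau$ and $d$. In each task it either stores the estimated solution or slightly rotates a small search space, and it chooses between the two at random. We also show that on every compact action set the regret per task can be brought down to $\tilde O(m\sqrt\tau)$ as $N$ grows.

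## 1 Introduction

A learning system often meets a long series of related decision problems. Each is too short to be solved well from scratch, but together they reveal which features matter. The learner does not control their order, so a feature that has been irrelevant for a long time may suddenly decide the outcome. How much must the learner pay to keep watching for such features?

Consider a recommender that serves one user at a time. Items have many attributes, and preferences vary along only a few directions. Early users need not resemble later ones, so there is no point at which the system can safely stop looking for new directions.

### 1.1 The Lifelong Linear Bandit Problem

There are $N$ tasks of $\tau$ rounds each. In round $t$ of task $i$, the learner plays $a_{i,t}$ in the Euclidean unit ball of $\mathbb R^d$ and observes
$$y_{i,t}=\langle a_{i,t},\theta_i\rangle+\eta_{i,t}.$$
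Given the past and the action, the noise is centered and $1$-sub-Gaussian.

The parameters satisfy $\|\theta_i\|\le1$ and lie in an unknown $m$-dimensional subspace $\mathcal B$, which is fixed before play begins. Subject to this, $\theta_i$ may depend on everything that happened before task $i$. The learner knows $d,m,N,\tau$ and aims to minimize
$$\mathrm{Regret}:=\mathbb E\sum_{i=1}^N\sum_{t=1}^\tau\Big(\max_a\langle a,\theta_i\rangle-\langle a_{i,t},\theta_i\rangle\Big).$$
A linear change of variables reduces any centered ellipsoid with mean rewards in $[-1,1]$ to this setting.

Treating the tasks separately costs about $Nd\sqrt\tau$, whereas a learner that is given $\mathcal B$ pays about $Nm\sqrt\tau$. Yang et al. (2021) proved a lower bound of order
$$Nm\sqrt\tau+d\sqrt{mN\tau}.\tag{1}$$
Most upper bounds assume *task diversity*, meaning that the parameters cover $\mathcal B$ evenly. Without it, Duong, Wang and Zhang (2024) obtained
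$$\tilde O\big(Nm\sqrt\tau+N^{2/3}\tau^{2/3}d\,m^{1/3}+Nd^2+\tau md\big)\tag{2}$$
for parameters whose norms are bounded away from zero. The gap between (1) and (2) was left open. We show that (1) is the right answer.

### 1.2 The Collect-or-Rotate Algorithm

The learner maintains an orthogonal decomposition $\mathbb R^d=S\oplus V\oplus W$. Here $S$ holds directions that have been stored, $V$ is a small search space, and $W$ is the rest.

For a subspace $E$, the routine $\mathrm{Probe}(E,n)$ plays $n$ independent uniform unit vectors $z_t\in E$ and returns
$$\frac{\dim E}{n}\sum_{t=1}^n y_tz_t .$$
If $E=\{0\}$, it returns $0$ without playing.

Let $\nu$ and then $C_0$ be sufficiently large absolute constants, with $\nu$ an integer. Set
$$k=\min\{d,m+\nu\},\qquad L=C_0\log(2dN\tau),\qquad \kappa=L^{-4},\qquad\gamma=L^{-6},$$
$$N_0=\min\{N,\lceil d^2/m\rceil\},\qquad F_0=L^3d\sqrt{m\tau/N_0}.$$
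We assume $\tau\ge8$, since otherwise every policy attains (1). Let $n_{\max}$ be the largest power of two not exceeding $\tau/8$.

**Algorithm 1: Lifelong learner.** Split the tasks into consecutive blocks of $N_0$, the last possibly shorter. At the start of a block, set $S=\{0\}$ and draw $V$ uniformly among the $k$-dimensional subspaces. In each task:

1. Set $U=S\oplus V$, $D=\dim U$ and $F=F_0+D\sqrt\tau$.
2. For $n=1,2,4,\dots$, compute $x=\mathrm{Probe}(U,n)$ and $z=\mathrm{Probe}(W,n)$. Stop as soon as
$$\|x\|\ge\frac Fn+\frac{LD}{\sqrt n},\qquad\text{or}\qquad\|z\|\ge\frac Fn+\frac{Ld}{\sqrt n},\qquad\text{or}\qquad n=n_{\max}.$$
3. If $W\neq\{0\}$, run $\mathrm{Update}(n)$.
4. Set $\hat\theta=x+z\,\mathbf 1\{\|z\|\ge2Ld/\sqrt n\}$. For the rest of the task play $\hat\theta/\|\hat\theta\|$, or $0$ if $\hat\theta=0$.

**Algorithm 2: $\mathrm{Update}(n)$.**

1. Compute $u'=\frac{\sqrt n}{d}\mathrm{Probe}(W,n)$ and $w'=\frac{\sqrt n}{d}\mathrm{Probe}(V,n)$.
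2. If $\|u'\|\ge2L$, collect. Otherwise collect with probability $\min\{1,\gamma\|w'\|^2\}$, and rotate with the remaining probability.
   - **Collect.** Move $\mathrm{span}(u')$ from $W$ to $S$, and $\mathrm{span}(w')$ from $V$ to $S$. If $V$ lost a dimension and $W\ne\{0\}$, move a uniformly random line from $W$ to $V$.
   - **Rotate.** Compute fresh probes $u=\frac{\sqrt n}{d}\mathrm{Probe}(W,n)$ and then $w=\frac{\sqrt n}{d}\mathrm{Probe}(V,n)+\frac{\sqrt k}{d}g$, where $g$ is a standard Gaussian vector in $V$. Set
   $$V\leftarrow\{v+\kappa\langle w,v\rangle u:\ v\in V\},\qquad W\leftarrow(S\oplus V)^\perp .$$

The probes of a task take at most $8n\le\tau$ rounds. The only computations are projections and orthonormalizations.

### 1.3 Motivations

The two moves address different difficulties, which we describe informally.

A task may be too weak to reveal a direction. Probing all of $\mathbb R^d$ for a whole task leaves an error of order $d/\sqrt\tau$, yet parameters of norm just above $m/\sqrt\tau$ already matter for (1). Rotations accumulate such signals over many tasks. They multiply a rough measurement in $W$ by an accurate one in $V$, so the signal adds up even when the tasks have opposite signs.

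A strong task causes a different problem. Once $V$ has found its direction, the noise in later rotations keeps disturbing it. Collection moves the direction into $S$, where it stays fixed, and leaves $V$ to work on the residual. The probability of collecting is matched to the noise that a rotation would introduce.

### 1.4 Contributions

- **Minimax Regret.** For all $N,\tau,d$ and $m\le\min\{d,N\}$, the minimax regret is
$$\tilde\Theta\Big(\min\big\{N\tau,\ Nm\sqrt\tau+d\sqrt{mN\tau}\big\}\Big)$$
(Theorems 6 and 7). This covers arbitrarily weak tasks, adaptively chosen tasks, and tasks with fewer than $d$ rounds.
- **Subspace Tracking.** Algorithm 2 keeps a subspace of expected dimension $\tilde O(m)$ and has a small cumulative residual on every task sequence (Theorem 4). No eigenvalue gap or initial estimate is needed.
- **Generalization.** On an arbitrary compact action set, a simpler algorithm has regret $\tilde O(Nm\sqrt\tau)$ plus a term of order $N^{4/5}$ (Theorem 9). We do not claim that this second term is tight.

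## 2 Related Work

**Multi-Task Linear Bandits** are played concurrently. The lower bound (1) comes from this setting (Yang et al., 2021). For general action sets, Hu et al. (2021) obtain $\tilde O(N\sqrt{dm\tau}+d\sqrt{mN\tau})$, whose cost per task still grows with $d$.

**Lifelong Linear Bandits** present the tasks in sequence. Qin et al. (2022) obtain $\tilde O(Nm\sqrt\tau+dm\sqrt{N\tau})$ under task diversity. Yang et al. (2022) state the rate (1) for concurrent and lifelong play, under assumptions that include parameter norms of order one. Duong, Wang and Zhang (2024) present (2) as the first nontrivial guarantee without diversity. Their follow-up (2026) gives efficient algorithms, whose exploration budget still scales as $(N\tau)^{2/3}$.

**Collecting Solutions** of earlier tasks is an established way to build a representation (Balcan, Blum and Vempala, 2015). Zhou, Kozdoba and Mannor (2025) keep the optimal actions of randomly sampled bandits. Bhaskara et al. (2019) sample vectors by their residuals for online low-rank approximation, and count the selected vectors by a volume argument. Our collection step belongs to this family, but it sees only a noisy projection of the residual.

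**Subspace Tracking** supplies the rotation step, which is of the type used by Oja (1982) and by Balzano, Nowak and Recht (2010). Determinant potentials for such updates appear in De Sa, Olukotun and Ré (2015) and Zhang and Balzano (2016), for random data. The benefit of measuring along the current estimate is known from bandit phase retrieval and bandit power methods (Lattimore and Hao, 2021; Huang et al., 2021). What we add is a drift inequality for adversarial tasks and its coupling with collection.

**Linear Bandits on Ellipsoids** admit explore-then-commit algorithms, because the loss is quadratic in the estimation error (Rusmevichientong and Tsitsiklis, 2010). Zhang, Hadiji and Combes (2025) first estimate the norm of the parameter. Steps 2 and 4 of Algorithm 1 use these ideas.

## 3 Problem Setup and the Two Determinants

We write $P_E$ for the orthogonal projection onto $E$. The letters $c,C$ denote positive absolute constants, and $\delta:=(2dN\tau)^{-10}$.

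### 3.1 Probes

**Lemma 1.** *In a task with parameter $\theta$, let $e=\mathrm{Probe}(E,n)-P_E\theta$ and $j=\dim E$. Conditionally on the past, for every unit vector $v$,*
$$\mathbb Ee=0,\qquad\mathbb E\|e\|^2\le\frac{2j^2}n,\qquad\mathbb E\langle e,v\rangle^4\le\frac{Cj^2}{n^2},\qquad\Pr\Big[\|e\|>\frac{Lj}{\sqrt n}\Big]\le\delta .$$

For a task that leaves Step 2 with probe length $n$, define, before the update,
$$\vartheta=\frac{\sqrt n}d\,\theta,\qquad q=\|P_W\vartheta\|,\qquad s=\|P_V\vartheta\|,\qquad\mu=\min\{q^2,9L^2\},\qquad\epsilon=\frac kd .$$
We call $\mu$ the *miss* of the task. Note that $\|\vartheta\|\le\sqrt\tau/d$ and $\epsilon\le1$.

### 3.2 Determinants

For subspaces $E$ and $R$, let $\mathrm{vol}_E(R)=\det(Q^\top P_EQ)$, where the columns of $Q$ form an orthonormal basis of $R$. This is the squared factor by which $P_E$ scales volumes in $R$, and it equals $1$ if $R=\{0\}$. It lies in $[0,1]$, and it does not decrease when $E$ is enlarged or $R$ is replaced by a subspace.

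Let the columns of $B$ form an orthonormal basis of $\mathcal B$. Define
$$\Phi=\log\mathrm{vol}_V\big(P_{S^\perp}\mathcal B\big)\le0,\qquad\Psi=\log\det\big(B^\top P_{S^\perp}B+\tau^{-1}I\big).$$
The potential $\Phi$ measures how well $V$ is aligned with the part of $\mathcal B$ outside $S$. The potential $\Psi$ measures the size of that part.

## 4 Regret Analysis

We first bound the total miss of a block. We then bound the regret of a task by its miss.

### 4.1 Bounds for the Subspace Update

**Lemma 2 (Rotation).** *If $\Phi$ is finite, a rotation changes it by an amount $\Delta\Phi$ that satisfies, conditionally on the past,*
$$\mathbb E\,\Delta\Phi\ \ge\ h:=2\kappa q^2-\kappa^2(q^2+2)(Lq^2+s^2+3\epsilon^2).$$

*Proof sketch.* The signal contributes $2\kappa q^2$ to first order, however poorly $V$ is aligned. Poor alignment does amplify the noise in $w$. But the same noise adds volume in the $\nu$ spare dimensions of $V$, and this gain outweighs the loss. ∎

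**Lemma 3 (Collection).**

1. *At the start of a block, $\mathbb E\Phi\ge-mL$.*
2. *If $\Phi$ is finite, a collection satisfies $\mathbb E\,\Delta\Phi\ge-L$, conditionally on the past and on $u',w'$.*
3. *Within a block, $\Psi$ never increases, and it falls by at most $m\log(1+\tau)$ in total. If a unit vector $v$ spans one of the collected lines, the collection lowers $\Psi$ by at least $\langle v,\vartheta\rangle^2/(s^2+q^2+\epsilon^2)$.*

**Theorem 4 (Subspace tracking).** *In every block,*
$$\mathbb E\sum_i\mu_i\le8mL^6,\qquad\mathbb E\max_i\dim(S_i\oplus V_i)\le5mL .$$

*Proof sketch.* Only $\tilde O(m)$ collections can lower $\Psi$ by a constant. Up to measurement noise, the others occur with probability $O(\gamma\mu)$. Each costs $O(L)$ in $\Phi$, and since $\gamma L\ll\kappa$, the gain $\kappa\mu$ from rotations pays for them. The term of $h$ involving $s^2$ is in turn charged to the probability of collecting. ∎

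### 4.2 Regret Bounds for the Algorithm

**Lemma 5 (One task).** *Conditionally on the history before a task, its expected regret is at most*
$$C\Big(L^2F+\frac{\tau d^2}{F}\,\mathbb E\mu\Big).$$

Combining this with Theorem 4 gives the main result.

**Theorem 6.** *Algorithm 1 satisfies*
$$\mathrm{Regret}\le C\log^5(2dN\tau)\,\Big(Nm\sqrt\tau+d\sqrt{mN\tau}\Big).$$

The two terms of the matching lower bound are due to Yang et al. (2021). We include a short derivation that covers all parameter ranges.

**Theorem 7.** *Let $m\le\min\{d,N\}$ and let the noise be standard Gaussian. For every algorithm there is a task sequence, fixed in advance, on which*
$$\mathrm{Regret}\ge c\min\big\{N\tau,\ Nm\sqrt\tau+d\sqrt{mN\tau}\big\}.$$

**Remark 8 (The Number of Tasks).** By Theorem 6, about $d^2/m$ tasks suffice to match a learner that knows $\mathcal B$, up to logarithms and whatever the task length. The bound (2) needs at least about $d^3\sqrt\tau/m^2$ tasks to reach that level. When $d^2\gg m\sqrt\tau$, it never reaches it.

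## 5 Generalization to Arbitrary Action Sets

A general action set need not allow accurate probes along $V$, and its loss need not be quadratic. The leading term of (1) can still be attained.

**Theorem 9.** *Let $\mathcal A\subset\mathbb R^d$ be compact. Let $\theta_1,\dots,\theta_N\in\mathcal B$ be fixed in advance, with $|\langle a,\theta_i\rangle|\le1$ for all $a\in\mathcal A$. There is an algorithm with*
$$\mathrm{Regret}\le CL^2\Big(Nm\sqrt\tau+N^{4/5}\big(m\tau+m^{3/2}d\sqrt\tau\big)\Big).$$

*Proof sketch.* Devote a random fraction $N^{-1/5}$ of the tasks to exploration, and fit a subspace to them. In the other tasks, run an $m$-dimensional algorithm that tolerates misspecification. Leverage scores transfer the fitting error from the sampled tasks to the others. ∎

## 6 Conclusions and Future Work

On ellipsoids, the lower bound (1) is attained up to logarithmic factors for every task sequence, so diversity is not needed for the optimal rate. Three questions remain: the optimal second term for general action sets, adaptation to an unknown $m$, and parameters that lie only near a subspace.

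---

## Appendix

**Summary:** Appendices A–D analyze the subspace update. Appendices E and F prove the regret bounds on the ball. Appendix G treats general action sets.

### A Proof of Lemma 1

Assume $j\ge1$. The vectors $X_t=jy_tz_t-P_E\theta$ are martingale differences, because $\mathbb Ez_tz_t^\top=P_E/j$. Moreover $\mathbb E\|X_t\|^2\le j^2\,\mathbb Ey_t^2\le2j^2$. This gives the first two claims.

We have $\mathbb E\langle z_t,v\rangle^4\le3/j^2$, and the fourth moment of $y_t$ given $z_t$ and the past is at most $C$. Hence $\mathbb E\langle X_t,v\rangle^4\le Cj^2$, and Burkholder's inequality gives the third claim.

Finally, $\|X_t\|\le j(|\eta_t|+2)$, so $\|X_t\|$ has conditionally sub-Gaussian tails with parameter $Cj$. For such martingale differences in $\mathbb R^d$, Jin et al. (2019) show that $\|\sum_{t\le n}X_t\|\le Cj\sqrt{n\log(2d/\delta)}$ with probability at least $1-\delta$. The last claim follows for large $C_0$. ∎

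### B Proof of Lemma 2

We first isolate the effect of the spare dimensions.

**Lemma 10.** *For every $C_1$ there is an integer $\nu\ge16$ with the following property. Let $\sigma>0$, $\mathbb EX=0$ and $\mathbb EX^4\le C_1\sigma^4$, and let $Z\sim\chi^2_\nu$ be independent of $X$. Then for all real $A$ and $a>0$,*
$$\mathbb E\log\big((A+aX)^2+a^2\sigma^2Z\big)\ge\log\max\{A^2,a^2\sigma^2\}.$$

*Proof.* Since $\mathbb E[1/Z]=1/(\nu-2)$, Jensen's inequality bounds the left side below by $\log((\nu-2)a^2\sigma^2)$. So we may assume that $A\ne0$ and $y:=a^2\sigma^2/A^2<1/(\nu-2)$.

For all real $x$ and $b>0$,
$$\frac1{(1+x)^2+b}\le1-2x+8x^2+\frac{256x^4}b-\frac b{4+2b}.\tag{3}$$
Indeed, if $|x|\le1/4$, the left side minus $1-2x$ equals
$$\frac{3x^2+2x^3-b(1-2x)}{(1+x)^2+b}\le8x^2-\frac b{4+2b}.$$
If $|x|>1/4$, the left side is at most $256x^4/b$, and the other terms on the right have a nonnegative sum.

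Apply (3) with $x=aX/A$ and $b=yZ$. By Chebyshev's inequality, $Z\ge\nu/2$ with probability at least $1/2$. On that event $b/(4+2b)\ge y\nu/12$, because $y\nu/2\le1$. Therefore
$$\mathbb E\frac1{(1+x)^2+b}\le1+y\Big(8\sqrt{C_1}+\frac{256C_1}{\nu-2}-\frac\nu{24}\Big)\le1$$
for large $\nu$. Jensen's inequality completes the proof. ∎

Let $R=P_{S^\perp}\mathcal B$, which a rotation does not change. Since $\Phi$ is finite, $P_V$ is injective on $R$. Since $W\neq\{0\}$, we have $\dim V=k=m+\nu$.

**Step 1: Normalization.** Let the columns of $O$ form an orthonormal basis of $V$. The new space $V'$ is spanned by $O'=O+\kappa uw^\top O$. As $u\perp V$, the matrix $K=(O'^\top O')^{-1}$ has one eigenvalue $(1+\kappa^2\|u\|^2\|w\|^2)^{-1}$, and its other eigenvalues equal $1$. By interlacing, the compression of $K$ to any subspace has determinant at least $\det K$.

Since $P_{V'}=O'KO'^\top$, it follows that
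$$\mathrm{vol}_{V'}(R)\ge\frac{\det(Q^\top O'O'^\top Q)}{1+\kappa^2\|u\|^2\|w\|^2},\tag{4}$$
where $Q$ is an orthonormal basis of $R$. The numerator is the squared volume factor on $R$ of the map $x\mapsto P_Vx+\kappa\langle u,x\rangle w$.

**Step 2: The numerator.** Let $\alpha\in P_VR$ be the vector with $\langle\alpha,P_Vx\rangle=\langle u,x\rangle$ for all $x\in R$. The map above equals $(I+\kappa w\alpha^\top)P_V$ on $R$. The first factor fixes every vector orthogonal to $\alpha$. Hence the numerator in (4) is $\rho\cdot\mathrm{vol}_V(R)$, where
$$\rho=(1+\kappa\langle\alpha,w\rangle)^2+\kappa^2\|\alpha\|^2\|P_0w\|^2 .$$
Here $P_0$ projects onto the orthogonal complement of $P_VR$ in $V$, which has dimension at least $\nu$.

Write $w=P_V\vartheta+\zeta$. Because $P_{S^\perp}\vartheta\in R$, we have $\langle\alpha,P_V\vartheta\rangle=\langle u,\vartheta\rangle$ and $P_0P_V\vartheta=0$. Put $A=1+\kappa\langle u,\vartheta\rangle$. If $\alpha=0$, then $\rho=A=1$. Otherwise
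$$\rho=(A+aX)^2+a^2\|P_0\zeta\|^2,\qquad a=\kappa\|\alpha\|,\qquad X=\langle\alpha,\zeta\rangle/\|\alpha\| .$$

**Step 3: Averaging over $w$.** Condition on the history through the probe $u$, and put $\sigma=\sqrt k/d$. By Lemma 1, $\mathbb EX=0$ and $\mathbb EX^4\le C_1\sigma^4$, where $C_1$ does not depend on $\nu$.

Now condition also on the probe of $V$ and on $\langle\alpha,g\rangle$, which together determine $X$. Then $\|P_0\zeta\|^2/\sigma^2$ is a noncentral chi-square variable with at least $\nu$ degrees of freedom, so it stochastically dominates $\chi_\nu^2$. Lemma 10 gives
$$\mathbb E_w\log\rho\ge\log\max\{A^2,a^2\sigma^2\}.$$

If $A\ge1/2$, then $\log A^2\ge2(A-1)-2(A-1)^2$. If $A<1/2$, then $1/2<|A-1|\le a\|\vartheta\|\le a\sqrt\tau/d$, and so
$$\log(a^2\sigma^2)\ge-\log(4\tau)\ge-L(A-1)^2 .$$
In every case, $\mathbb E_w\log\rho\ge2(A-1)-L(A-1)^2$.

**Step 4: Wrap up.** Lemma 1 gives
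$$\mathbb E(A-1)=\kappa q^2,\qquad\mathbb E(A-1)^2\le\kappa^2q^2(q^2+2),\qquad\mathbb E\|u\|^2\|w\|^2\le(q^2+2)(s^2+3\epsilon^2).$$
Take logarithms in (4) and use $\log(1+x)\le x$. ∎

### C Proof of Lemma 3

We use the bounds $-2\le\mathbb E\log\chi_j^2\le\log j$.

**Part 1.** Generate $V$ from $k$ standard Gaussian vectors, and let the matrix $G$ hold the first $m$ of them, $g_1,\dots,g_m$. By Hadamard's inequality,
$$\mathrm{vol}_V(\mathcal B)\ge\frac{\det(B^\top G)^2}{\det(G^\top G)}\ge\frac{\det(B^\top G)^2}{\prod_j\|g_j\|^2}.$$
The numerator is distributed as a product of $\chi_1^2,\dots,\chi_m^2$ variables. Thus $\mathbb E\Phi\ge-m(2+\log d)\ge-mL$.

**Part 2.** Let $R=P_{S^\perp}\mathcal B$. Moving $u'$ into $S$ replaces $R$ by its projection $R_1$ onto $u'^\perp$. On $R$, the map $P_V$ factors through this projection, which is therefore injective on $R$. It is also a contraction, so $\mathrm{vol}_V(R_1)\ge\mathrm{vol}_V(R)$.

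If $w'=0$, we are done. If $W$ is now trivial, then after the collection $V=S^\perp$ and $\Phi=0$, and we are done as well.

Otherwise let $V_1=V\cap w'^\perp$, and let $R_2$ be the projection of $R_1$ onto $w'^\perp$. Let $z\in W$ be the random unit vector added to $V_1$, and put $V_2=V_1\oplus\mathrm{span}(z)$. The space $R_0=R_1\cap w'^\perp$ has codimension at most one in $R_2$, and
$$\mathrm{vol}_{V_1}(R_0)=\mathrm{vol}_V(R_0)\ge\mathrm{vol}_V(R_1).$$
If $R_2=R_0$, then $\Phi$ does not decrease.

If not, take a unit vector $e\in R_2$ orthogonal to $R_0$. Choose $f\in e+R_0$ with $P_{V_1}f\perp P_{V_1}R_0$. An orthonormal basis of $R_0$ together with $f$ is a basis of $R_2$ of unit volume. The Gram matrix of its projection onto $V_1$ is block diagonal. Adding $z$ adds a positive semidefinite rank-one matrix whose last diagonal entry is $\langle z,f\rangle^2$. Hence
$$\mathrm{vol}_{V_2}(R_2)\ge\mathrm{vol}_{V_1}(R_0)\,\big(\|P_{V_1}f\|^2+\langle z,f\rangle^2\big).$$
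Since $f\in V_1\oplus W$ and $\|f\|\ge1$, the last factor is at least the square of one coordinate of $z$ in a suitable orthonormal basis of $W$. Its expected logarithm is at least $-2-\log d\ge-L$.

**Part 3.** The matrix $H=B^\top P_{S^\perp}B+\tau^{-1}I$ decreases as $S$ grows, and its eigenvalues lie in $[\tau^{-1},1+\tau^{-1}]$. This gives the first claim.

Adding a unit vector $v\perp S$ to $S$ subtracts $bb^\top$ from $H$, where $b=B^\top v$. With $x=B^\top\vartheta$, the potential falls by
$$-\log(1-b^\top H^{-1}b)\ge b^\top H^{-1}b\ge\frac{\langle b,x\rangle^2}{x^\top Hx}=\frac{\langle v,\vartheta\rangle^2}{s^2+q^2+\|\vartheta\|^2/\tau}.$$
Here $\|\vartheta\|^2/\tau\le d^{-2}\le\epsilon^2$. Adding the other collected line can only lower $\Psi$ further. ∎

### D Proof of Theorem 4

By Lemmas 2 and 3, $\Phi$ is almost surely finite and is integrable throughout the block. Tasks with $W=\{0\}$ have $\mu=0$ and change nothing.

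Consider one call to Update, and condition on the history before it. Let $p$ be the probability of collecting. By Lemma 1, the event
$$\mathcal G=\big\{\|u'-P_W\vartheta\|\le L,\ \ \|w'-P_V\vartheta\|\le L\epsilon\big\}$$
has probability at least $1-2\delta\ge1/2$.

**Step 1: Counting collections.** Call a collection *productive* if it lowers $\Psi$ by at least $1/54$. A block has at most $54m\log(1+\tau)$ productive collections. On $\mathcal G$, Lemma 3(3) shows that a collection is productive in each of the following cases.

- Suppose $s\ge\max\{q,2L\epsilon\}$. The angle between $w'$ and $P_V\vartheta$ has sine at most $1/2$. So $\Psi$ falls by at least $(3s^2/4)/(3s^2)=1/4$.
- Suppose $s<\max\{q,2L\epsilon\}$ and $\|u'\|\ge2L$. Then $q\ge L$, so $s^2+q^2+\epsilon^2\le6q^2$. Also
$$\langle u',\vartheta\rangle/\|u'\|\ge\|u'\|-L\ge\max\{L,q-2L\}\ge q/3 .$$

An unproductive collection on $\mathcal G$ therefore has $\|u'\|<2L$, $q<3L$ and $\|w'\|\le q+3L\epsilon$. Since $\gamma L^2=\kappa$,
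$$\Pr[\text{unproductive collection}]\le2\gamma\mu+18\kappa\epsilon^2+2\delta .\tag{5}$$

**Step 2: The drift.** Rotations use fresh probes, so Lemmas 2 and 3 give $\mathbb E\Delta\Phi\ge(1-p)h-Lp$. We claim that
$$\mathbb E\Delta\Phi\ge\kappa\mu-2Lp-70\kappa\epsilon^2-1/N.\tag{6}$$
Note that $\kappa\mu\le9/L^2\le1/2$.

*Case I: $q\ge3L$ or $s\ge2L^3$.* On $\mathcal G$ the algorithm collects with certainty, so $1-p\le2\delta$. From $q,s\le\sqrt\tau$ we get $h\ge-15\tau^2$, and hence $(1-p)h\ge-1/N$. Since $\kappa\mu\le p$, the claim follows.

*Case II: $q<3L$ and $s<2L^3$.* Here $\mu=q^2$ and $q^2+2\le10L^2$. Using $\kappa^2L^2=\gamma$ and $10\gamma L\le\kappa$, we obtain
$$h\ge\kappa\mu-10\gamma(s^2+3\epsilon^2).$$
If $s\ge2L\epsilon$, then $\|w'\|\ge s/2$ on $\mathcal G$. As $\gamma s^2/4<1$, this gives $p\ge\gamma s^2/8$. So for every $s$ in this case,
$$\gamma s^2\le8p+4\kappa\epsilon^2 .$$
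It follows that $(1-p)h\ge\kappa\mu-81p-70\kappa\epsilon^2$, which proves (6) for $L\ge81$.

**Step 3: Wrap up.** Let $M=\mathbb E\sum_i\mu_i$, and let $J$ be the expected number of collections in the block. The choice of $N_0$ gives $N_0\epsilon^2\le2k^2/m\le2(\nu+1)^2m$.

Sum (5) and (6) over the block, using $\Phi\le0$ and Lemma 3(1). For large $C_0$,
$$J\le mL+2\gamma M,\qquad\kappa M\le2mL+2LJ .$$
Thus $\kappa M\le4mL^2+(4/L)\kappa M$. This gives $M\le8mL^6$ and then $J\le2mL$. Each collection adds at most two dimensions to $S\oplus V$, and $k+2J\le5mL$. ∎

### E Proofs of Lemma 5 and Theorem 6

Let $r=\|\theta\|$. Every round has regret at most $2r$. With probability at least $1-2\tau\delta$, all probes in Step 2 obey the error bound of Lemma 1. The complementary event contributes at most $4\tau^2\delta\le F$ to the expected regret, so we work on the event that the bounds hold. Let $n$ be the final probe length.

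**Step 1: Probing.** We claim that
$$nr\le C\big(LF+\tau d^2\mu/F\big).\tag{7}$$
For $n=1$ this follows from $r\le1\le F$. Otherwise both tests failed at $n/2$, so
$$n\|P_U\theta\|\le2F+3LD\sqrt n\le5LF,\qquad n\|P_W\theta\|\le2F+3Ld\sqrt n .$$
We also have $n\|P_W\theta\|=qd\sqrt n$. Hence
$$n\|P_W\theta\|\le2F+d\sqrt{n\mu}\le3F+\tau d^2\mu/F,$$
which proves (7).

The probes of the task, including those in Update, cost at most $16nr$. If $n=n_{\max}$, then $n>\tau/16$, and the entire task costs at most $32nr$.

**Step 2: Committing.** If $n<n_{\max}$, one of the tests succeeded, so $r\ge F/n$.

If $z$ is included in $\hat\theta$, the error in $W$ is at most $Ld/\sqrt n$, and $\|P_W\theta\|\ge Ld/\sqrt n$. If $z$ is excluded, the error in $W$ equals $\|P_W\theta\|$, which is at most $3Ld/\sqrt n$. In both cases its square is at most $d^2\mu/n$. Therefore
$$\|\hat\theta-\theta\|^2\le(L^2D^2+d^2\mu)/n .$$
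Each remaining round has regret
$$\frac r2\Big\|\frac\theta r-\frac{\hat\theta}{\|\hat\theta\|}\Big\|^2\le\frac{2\|\hat\theta-\theta\|^2}r ,$$
and the last bound also holds when $\hat\theta=0$. Since $nr\ge F$ and $\tau D^2\le F^2$, these rounds cost at most $2L^2F+2\tau d^2\mu/F$ in total. This proves Lemma 5. ∎

**Step 3: Wrap up.** Sum Lemma 5 over a block, and apply Theorem 4 with $F=F_0+D\sqrt\tau\ge F_0$. The regret of the block is at most
$$C\Big(L^2N_0F_0+L^3N_0m\sqrt\tau+\frac{L^6m\tau d^2}{F_0}\Big)\le CL^5\big(N_0m\sqrt\tau+d\sqrt{mN_0\tau}\big).$$
If $N_0=N$, this is Theorem 6. Otherwise $d\le\sqrt{mN_0}$, so each of the at most $2N/N_0$ blocks costs at most $CL^5N_0m\sqrt\tau$. ∎

### F Proof of Theorem 7

We use Theorem 24.2 of Lattimore and Szepesvári (2020). On the unit ball of $\mathbb R^j$, with $T\ge j/2$ rounds and standard Gaussian noise, every policy has regret at least $j\sqrt T/(16\sqrt3)$ for some $\theta$ with $\|\theta\|^2=j^2/(48T)$.

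Given a subspace $E$, apply this inside a subspace of $E$ of dimension $\min\{\dim E,\lfloor\sqrt T\rfloor\}$, projecting the actions onto it. Every policy then has regret at least $c\min\{T,\sqrt T\dim E\}$ for some $\theta\in E$ with $\|\theta\|\le1$.

Divide the tasks into consecutive groups, with one parameter per group. Once the earlier parameters are fixed, the algorithm acts on the next group as a randomized policy. We can therefore choose the parameters one at a time and add the bounds.

- Take $N$ groups of one task, with $E$ a fixed $m$-dimensional space. This gives $c\min\{N\tau,Nm\sqrt\tau\}$.
- Take $m$ groups of $\lfloor N/m\rfloor$ tasks, with $E=\mathbb R^d$, and give any remaining tasks the parameter $0$. This gives $c\min\{N\tau,d\sqrt{mN\tau}\}$.

Both sequences have rank at most $m$, and the larger of the two bounds proves the theorem. ∎

### G Proof of Theorem 9

We may assume that $\tau\ge2$ and, after projecting, that $\mathcal A$ spans $\mathbb R^d$. By the Kiefer–Wolfowitz theorem, after a linear change of coordinates $\mathcal A$ lies in the unit ball and carries a distribution $\pi$ with $\mathbb E_\pi zz^\top=I/d$. In these coordinates $\|\theta_i\|^2\le d$.

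**Step 1: The algorithm.** Sample each task independently with probability $p=N^{-1/5}$. In a sampled task, play from $\pi$ and average $d\,y_tz_t$ over two disjoint sets of $\lfloor\tau/2\rfloor$ consecutive rounds. This gives estimates $\theta_i+e_i$ and $\theta_i+e_i'$. The errors are conditionally centered, with second moments at most $v:=6d^2/\tau$.

In an unsampled task $i$, let $I$ be the set of earlier sampled tasks. Choose an $m$-dimensional space $U$, with $Q=P_{U^\perp}$, that minimizes
$$\sum_{j\in I}\langle Q(\theta_j+e_j),\theta_j+e_j'\rangle .$$
This is a symmetric eigenvalue problem. The mean rewards are within $\xi_i:=\|Q\theta_i\|$ of a linear function of the features $P_Ua$.

Lattimore, Szepesvári and Weisz (2020) analyze phased elimination with $K$ actions, $m$ features and unknown misspecification $\xi$. Its expected regret is at most $C(\sqrt{m\tau\log(\tau K)}+\xi\tau\sqrt m\log\tau)$.

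Run it on actions whose features form a $1/\tau$-net, in the norm whose unit ball is the symmetric convex hull of $P_U\mathcal A$. Then $K\le(3\tau)^m$, and restricting to the net loses at most $2\xi_i+(1+\xi_i)/\tau$ per round. So the task costs at most $CL(m\sqrt\tau+\xi_i\tau\sqrt m)$.

**Step 2: Error on the sampled tasks.** Condition on $I$, and put $\Gamma=\sum_{j\in I}\|Q\theta_j\|^2$. Comparing $U$ with $\mathcal B$ gives
$$\Gamma\le-\sum_{j\in I}\langle Q\theta_j,e_j+e_j'\rangle+\sqrt{2m}\,\Big\|\sum_{j\in I}e_je_j'^\top\Big\|_F .$$
Let $\Pi$ project onto the row space of the matrix with columns $\theta_j$. It is deterministic and has rank at most $m$. Let $E$ have columns $e_j+e_j'$.

The first term is at most $\sqrt\Gamma\,\|E\Pi\|_F\le(\Gamma+\|E\Pi\|_F^2)/2$. By orthogonality of martingale differences,
$$\mathbb E\|E\Pi\|_F^2\le2mv,\qquad\mathbb E\Big\|\sum_{j\in I}e_je_j'^\top\Big\|_F^2\le|I|v^2 .$$
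Averaging over $I$ gives $\mathbb E\Gamma\le2mv+2v\sqrt{2mpN}\le5mvN^{2/5}$.

**Step 3: Error on the other tasks.** On $\mathcal B$, define
$$\Lambda_i=v\,\mathrm{Id}+\sum_{j\in I}\theta_j\theta_j^\top,\qquad\ell_i=\theta_i^\top\Lambda_i^{-1}\theta_i .$$
By the Cauchy–Schwarz inequality, $\xi_i^2\le(\Gamma+mv)\ell_i$.

Sampling task $i$ raises $\log\det\Lambda$ by $\log(1+\ell_i)\ge\frac12\min\{1,\ell_i\}$. The total rise is at most $m\log(1+Nd/v)\le mL/2$. The coin of task $i$ is independent of $\ell_i$, so
$$\sum_i\mathbb E\min\{1,\ell_i\}\le mLN^{1/5}.$$
A second application of Cauchy–Schwarz gives
$$\sum_i\mathbb E\big[\xi_i\mathbf 1\{\ell_i\le1\}\big]\le\sqrt{6mvN^{7/5}}\,\sqrt{mLN^{1/5}}=6md\sqrt{L/\tau}\;N^{4/5}.$$

The sampled tasks and the tasks with $\ell_i>1$ together cost at most $2\tau(N^{4/5}+mLN^{1/5})$. Adding the bound of Step 1 for the remaining tasks completes the proof. ∎

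## References

- M.-F. Balcan, A. Blum, S. Vempala. Efficient representations for lifelong learning and autoencoding. COLT, 2015.
- L. Balzano, R. Nowak, B. Recht. Online identification and tracking of subspaces from highly incomplete information. Allerton, 2010.
- A. Bhaskara, S. Lattanzi, S. Vassilvitskii, M. Zadimoghaddam. Residual based sampling for online low rank approximation. FOCS, 2019.
- C. De Sa, K. Olukotun, C. Ré. Global convergence of stochastic gradient descent for some non-convex matrix problems. ICML, 2015.
- T. Duong, Z. Wang, C. Zhang. Beyond task diversity: provable representation transfer for sequential multi-task linear bandits. NeurIPS, 2024.
- T. Duong, Z. Wang, C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.
- J. Hu, X. Chen, C. Jin, L. Li, L. Wang. Near-optimal representation learning for linear bandits and linear RL. ICML, 2021.
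- B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS, 2021.
- C. Jin, P. Netrapalli, R. Ge, S. Kakade, M. Jordan. A short note on concentration inequalities for random vectors with subGaussian norm. arXiv:1902.03736, 2019.
- T. Lattimore, B. Hao. Bandit phase retrieval. NeurIPS, 2021.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- E. Oja. Simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 1982.
- Y. Qin, T. Menara, S. Oymak, S. Ching, F. Pasqualetti. Non-stationary representation learning in sequential linear bandits. *IEEE Open Journal of Control Systems*, 2022.
- P. Rusmevichientong, J. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 2010.
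- J. Yang, W. Hu, J. Lee, S. Du. Impact of representation learning in linear bandits. ICLR, 2021.
- J. Yang, Q. Lei, J. Lee, S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664, 2022.
- D. Zhang, L. Balzano. Global convergence of a Grassmannian gradient descent algorithm for subspace estimation. AISTATS, 2016.
- R. Zhang, H. Hadiji, R. Combes. Linear bandits on ellipsoids: minimax optimal algorithms. COLT, 2025.
- Q. Zhou, M. Kozdoba, S. Mannor. Representative action selection for large action space bandit families. arXiv:2505.18269, 2025.
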